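# The Many-User Limit of Delay-Optimal Power and Subcarrier Allocation for OFDMA Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the minimum weighted mean delay of an OFDMA downlink with $K$ queues and an average power constraint, in the birth-death model of Lau and Cui. We solve this $K$-dimensional Markov decision problem (MDP) up to a factor $1+o(1)$ whenever $K$ and the optimal backlog are large and the load per subcarrier is bounded. Users may differ in load, path loss and delay weight by bounded factors, and in packet size arbitrarily. The power budget converts into an entropy budget shared by $K$ independent single queues, and a multi-level water-filling policy attains the resulting delay. The result is uniform in the power, down to the stability limit. It was previously claimed that allocating subcarriers from channel state information (CSI) alone is asymptotically optimal. We show that it loses a factor of order at least $\sqrt{\log K}$, and a power of $K$ at any fixed power margin. When the load grows linearly in $K$ and mean packet sizes are equal, the problem collapses instead to one pooled queue, and CSI-only allocation loses a factor of order at least $K$.

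## I. INTRODUCTION

The least power that supports given long-run rates on a fading downlink is well understood [2], and it falls with the number of users because of multiuser diversity [3]. Much less is known about the least delay at a given power. For a fixed number of users, delay grows as the inverse square root of the excess power, up to a logarithm [4], [5]. Exactly optimal policies are known under symmetry [6], and asymptotically optimal ones in heavy traffic with a fixed number of queues [7]. For many users there are order bounds on mean delay [8], [9], optimal tail exponents [10], and asymptotically optimal scheduling with fixed transmission rates [11]. There are also large-system analyses of particular opportunistic schemes [12]–[14]. See [15] for a survey. To our knowledge, the optimal power-delay curve of a fading downlink with many heterogeneous queues has not been determined.

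Lau and Cui [1] posed this question as an MDP over the CSI and the queue state information (QSI). They showed that it splits into $K$ small problems if subcarriers are allocated from the CSI alone. They then argued from extreme value theory that this restriction is harmless for large $K$ [1, Corollary 1]. Three difficulties stand in the way of the true limit.

- **Diversity Depends on the Queues.** Only nonempty queues can exploit a good channel. The few best channel gains differ by $O(1)$, so the QSI can change the choice of user however large $K$ is.
- **Delay Is Very Sensitive to Power.** A relative change of order $1/\log K$ in power can change the delay by a constant factor. Near the stability limit the sensitivity is unbounded, so an additive estimate of the power is not enough.
- **Policies May Correlate the Queues.** A converse must cover every policy on the joint state space, with no symmetry among users.

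In this paper, we show that the power cost of reacting to the QSI is asymptotically a weighted sum of single-queue relative entropies. This gives the optimal delay and a policy that attains it, with no extra power or bandwidth (Theorem 1). It also shows that CSI-only allocation is not asymptotically optimal (Theorem 2). For the Rayleigh channel of [1] we obtain an explicit $O(KN_F)$ rule (Corollary 1). Theorem 3 treats loads that grow linearly with $K$.

Several ingredients are borrowed. Water-filling duality is standard [1], [2], as are service-rate control of one queue [16] and the link between Gumbel maxima and entropy [17]. Pricing a user against the law of the highest competing bid comes from mean-field auctions [18]. The explicit rule is CDF-based scheduling [19] with queue-dependent weights. The observation that queue-unaware schedulers have backlog linear in $K$ is due to Neely [8], in a model without power control.

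## II. SYSTEM MODELS

### A. OFDMA Physical Layer Model

There are $N_F$ subcarriers, each carrying one symbol per unit time. In each slot, a subcarrier is given to at most one user. If user $k$ receives it with power $p$, the rate is $\log(1+pg_kH_k)$ nats per symbol, where $g_k$ is a fixed path gain.

*Assumption 1:* On each subcarrier, $H_1,\dots,H_K$ are i.i.d. with $\Pr[H_k>y]=e^{-\ell(y)}$. Here $\ell\in C^1[0,\infty)$, $\ell(0)=0$, $\ell'>0$ on $(0,\infty)$, and $\ell'(y)\to1$ as $y\to\infty$. The gains are i.i.d. over slots and may be dependent across subcarriers.

Rayleigh fading is the case $\ell(y)=y$. Rician fading, and Nakagami fading with parameter at least 1, are included after scaling. All rates and powers below are per subcarrier.

### B. Queue Model and Control Policy

*Assumption 2:* Packets of user $k$ arrive as a Poisson process of rate $\lambda_k$ and have exponential sizes of mean $\overline N_k$, all independently. As in [1, Sec. V], we work in the limit of short slots. If $r_k(\mathbf Q)$ is the rate of user $k$ averaged over the CSI, then $Q_k$ increases by one at rate $\lambda_k$ and decreases by one at rate $N_Fr_k(\mathbf Q)/\overline N_k$. We take $r_k=0$ when $Q_k=0$.

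Buffers are infinite, so power cannot be saved by dropping packets. Remark 3 returns to the finite buffers of [1].

*Definition 1:* A *policy* maps the CSI and QSI to a power and subcarrier allocation, and has a stationary distribution under which expectations are taken. It is *CSI-only* if its subcarrier allocation does not depend on $\mathbf Q$. The power may still depend on $\mathbf Q$.

*Problem 1 (Delay-Optimal Policy):* Find $D^*(P)$, the infimum of $\sum_kh_k\mathbb EQ_k$ over policies with average power at most $P$.

By Little's law, $h_k=\beta_k/\lambda_k$ gives the weighted delay of [1]. We write $D_{\rm CSI}(P)$ for the infimum over CSI-only policies.

Put $\rho_k=\lambda_k\overline N_k/N_F$, $R=\sum_k\rho_k$ and $m_k=r_k(\mathbf Q)/\rho_k$. Balancing the flow across each level of $Q_k$ gives
$$\mathbb E[m_k\mathbf 1\{Q_k=q\}]=\Pr[Q_k=q-1],\qquad\text{and hence}\qquad\mathbb Em_k=1.\tag{1}$$

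*Assumption 3:* $K\rho_k,\ g_k,\ h_k\in[1/B,B]$ for a constant $B$.

This covers a fixed total load with fixed $N_F$, and also a fixed load per user with $N_F$ proportional to $K$. It is in force everywhere except in Theorem 3. Constants $c,C>0$ depend only on $B$, $\ell$ and parameters declared fixed, and $\asymp$ denotes equality up to such constants.

## III. REDUCTION OF THE MARKOV DECISION PROBLEM

### A. Rate Vectors as Actions

Let $\mathcal P(\mathbf r)$ be the least average power that delivers mean rates at least $\mathbf r$, and let $|\mathbf r|=\sum_kr_k$. For water levels $\mathbf w\ge0$, define the *bids* $X_k$ and their expected maximum by
$$X_k=\max_{p\ge0}\{w_k\log(1+pg_kH_k)-p\},\qquad\Phi(\mathbf w)=\mathbb E\max_kX_k.$$

*Lemma 1 (Multi-Level Water-Filling):* For $\mathbf r\geq0$,
$$\mathcal P(\mathbf r)=\max_{\mathbf w\ge0}\{\mathbf w\cdot\mathbf r-\Phi(\mathbf w)\}\le Ce^{|\mathbf r|}.\tag{2}$$
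The maximizer $\mathbf w(\mathbf r)$ is unique, is continuous in $\mathbf r$, has the same support as $\mathbf r$, and solves $\nabla\Phi(\mathbf w)=\mathbf r$. Giving each subcarrier to the highest bidder, with power $(w_k-1/(g_kH_k))^+$, delivers exactly $\mathbf r$ with power $\mathcal P(\mathbf r)$.

*Proof:* See Appendix A. ∎

By (1) and convexity, the stability limit is $P_{\min}=\mathcal P(\boldsymbol\rho)$.

### B. A Single-Queue Problem

Consider laws $\pi$ with support $\{q_0,q_0+1,\dots\}$ for some $q_0\ge0$. A queue has law $\pi$ when its ratio of service rate to arrival rate is $m_\pi(q)=\pi(q-1)/\pi(q)$. With $\psi(m)=m\log m-m+1$, define
$$I(\pi)=\mathbb E_\pi\psi(m_\pi)=\sum_q\pi(q)\log\frac{\pi(q)}{\pi(q+1)},\qquad S(x)=\inf\{I(\pi):\mathbb E_\pi Q\le x\}.$$
The function $S$ is convex and involves no system parameter.

*Lemma 2 (Single-Queue Entropy Cost):* Let $\pi$ have mean $x$, and let $0<\delta<1$.

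(a) We have $\mathbb E|m_\pi-1|\ge1/(2x+1)$, and
$$\max\Big\{\log\frac1x,\ \frac1{2(2x+1)^2}\Big\}\le S(x)\le\log\Big(1+\frac1x\Big).$$
Moreover $x^2S(x)\to8a^3/27$ as $x\to\infty$, where $-a=-2.338\ldots$ is the first zero of the Airy function.

(b) Some $\pi'$ of mean $x'=x+\delta/(1-\delta)$ has $m_{\pi'}\le1/\delta$ and $\mathbb Ef(m_{\pi'})\le\mathbb Ef(m_\pi)$ for every convex $f$.

(c) Some $\pi''$ of mean at most $x'/(1-\delta)$ has $m_{\pi''}(q)\in[\delta,1/\delta]$ for all $q\ge1$, and $I(\pi'')\le I(\pi)/((1-\delta)\psi(\delta))$.

*Proof:* See Appendix B. ∎

## IV. SOLUTION IN THE MANY-USER LIMIT

### A. The Decomposed Problem

Three quantities link $S$ to the OFDMA system. The first is the power that would be needed without fading:
$$A=\min\Big\{\sum_k\tau_k\frac{e^{\rho_k/\tau_k}-1}{g_k}:\ \tau_k>0,\ \sum_k\tau_k=1\Big\}.\tag{3}$$
The second is the fraction $\omega_k$ of $A$ spent on user $k$ at the minimum. The third is the *entropy budget*
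$$s=s(P)=\ell(A/P_{\min})-\ell(A/P).\tag{4}$$
The decomposed problem is
$$\mathcal D(s)=\inf\Big\{\sum_kh_kx_k:\ \sum_k\omega_kS(x_k)\le s\Big\}.\tag{5}$$
It separates into $K$ scalar problems with one Lagrange multiplier. Appendix B shows that, uniformly in $K$,
$$\mathcal D(s)\sim\sqrt{\frac{8a^3}{27s}}\Big(\sum_k(h_k^2\omega_k)^{1/3}\Big)^{3/2}\ \ (s\to0),\qquad\mathcal D(s)\sim e^{-s}\prod_k\Big(\frac{h_k}{\omega_k}\Big)^{\omega_k}\ \ (s\to\infty).\tag{6}$$

---

**Algorithm 1: Decomposed Water-Filling**

· Step 1 (**Rate Tables**): Choose laws $\pi_k$ that nearly attain (5), with $\sum_k\omega_kI(\pi_k)\le s-\epsilon\min\{s,1\}$. Use the laws of Lemma 2(c) for bounded $s$, and geometric laws for large $s$, as specified in Appendix D.

· Step 2 (**Rate Requests**): User $k$ requests $r_k=\rho_km_{\pi_k}(Q_k)$.

· Step 3 (**Allocation**): When a queue changes, recompute $\mathbf w(\mathbf r)$ from the convex program (2). In each slot, allocate as in Lemma 1.

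---

Every request is met exactly, so the queues are independent with laws $\pi_k$.

### B. Optimality Analysis

*Theorem 1 (Many-User Power-Delay Law):* For every $\epsilon>0$ there is $P_\epsilon>0$, depending only on $\epsilon$, $B$ and $\ell$, such that whenever $P_{\min}<P\le P_\epsilon$,
$$1-\epsilon\le\frac{D^*(P)}{\mathcal D(s(P))}\le1+\epsilon.$$
The tables in Algorithm 1 can be chosen to attain the upper bound with power at most $P$.

*Proof:* See Appendices C and D. ∎

*Remark 1 (Scope):* The proof shows that $P_{\min}\sim A/\log K$, and that $\mathcal D\asymp e^{\ell(A/P)}$ when $s\ge1$. Since $D^*$ decreases in $P$, the condition $P\to0$ is equivalent to $K\to\infty$ together with $D^*\to\infty$. Thus Theorem 1 covers every regime with many users and a large optimal backlog. The gap $P-P_{\min}$ may vanish arbitrarily fast.

*Theorem 2 (Loss of CSI-Only Allocation):* There are $c,P_0>0$ such that
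$$D_{\rm CSI}(P)\ge c\sqrt{\log K}\,D^*(P)\qquad\text{whenever }P_{\min}<P\le P_0.$$
If $P=\kappa P_{\min}$ with $\kappa>1$ fixed, then $D^*(P)=K^{1/\kappa+o(1)}$, while $D_{\rm CSI}(P)\ge cK$.

*Proof:* See Appendix E. ∎

*Remark 2 (Source of the Gain):* A CSI-only policy can change a user's rate only through its power. Algorithm 1 moves subcarriers between users whose bids are nearly tied, which is cheaper by a factor of order $\log K$.

*Remark 3 (Finite Buffers):* The conclusion of [1, Corollary 1] also fails for the objective used there, $\sum_kh_k\mathbb EQ_k+\gamma\cdot(\text{power})$ with finite buffers. Under Assumption 3 with $\gamma$ fixed, the optimal cost is $O(1)$, while every CSI-only policy costs at least $cK/\log K$. Appendix E contains the proof.

## V. APPLICATION TO OFDMA SYSTEMS WITH EQUAL PATH GAINS

In this section $g_k=1$, as in [1].

### A. Explicit Solution for Rayleigh Fading

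Here $A=e^R-1$ and $\omega_k=\rho_k/R$, and the convex program in Algorithm 1 can be avoided.

---

**Algorithm 2: Explicit Allocation**

· Step 1 (**Rate Requests**): Form $r_k=\rho_km_{\pi_k}(Q_k)$ as in Algorithm 1.

· Step 2 (**Subcarriers**): Give each subcarrier to the nonempty user that minimizes $-\log(1-e^{-H_k})/r_k$.

· Step 3 (**Power**): Transmit with power $(e^{|\mathbf r|}-1)/H_k$. If only one queue is nonempty, use instead the constant power that delivers its request.

---

*Corollary 1 (Rayleigh Fading):* Let $\ell(y)=y$, let $P_{\min}<P\to0$, and let $\gamma_E$ be Euler's constant. Then
$$s=\sum_k\omega_k\log\frac1{\omega_k}+\gamma_E-\frac{e^R-1}P+o(1).\tag{7}$$
If $s$ is bounded away from zero, Algorithm 2 is asymptotically optimal, with $O(KN_F)$ operations per slot. If $s\to\infty$, then
$$D^*(P)\sim\exp\Big(\frac{e^R-1}P-\gamma_E\Big)\prod_kh_k^{\omega_k}.$$

*Proof:* See Appendix F. ∎

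For large gains, Step 2 essentially maximizes $H_k+\log\rho_k+\log m_{\pi_k}(Q_k)$. The queue term is small compared with the best gain, which is about $\log K$. However, it competes with the gaps between the best gains, and these remain of order one. This is where the argument of [1, Appendix D] breaks down.

### B. Load Proportional to the Number of Users

The limit in [1] can also be read with both $N_F$ and the load per user fixed, so that $R\asymp K$. Define the single-queue value
$$Y(\kappa)=\inf\{\mathbb E_\pi Q:\ \mathbb E_\pi e^{R(m_\pi-1)}\le\kappa\}.$$

*Theorem 3 (Pooling):* Suppose that $g_k=1$, the $\overline N_k$ are equal, and $\rho_k,h_k\in[1/B,B]$. Suppose also that at least $K/B$ users have the smallest weight $h_{\min}$. For fixed $\kappa>1$ and $K\to\infty$,
$$D^*(\kappa P_{\min})\sim h_{\min}Y(\kappa)\asymp K,\qquad D_{\rm CSI}(\kappa P_{\min})\ge cK^2.$$

*Proof:* See Appendix G. ∎

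## VI. DISCUSSIONS

The two limits have opposite structure. At bounded load, each rate follows its own queue, and the total rate averages out. At linear load, the total rate follows the total backlog, and that backlog is stored with the users of smallest weight.

We have not proved a rate of convergence. The expansions are in inverse powers of a logarithm, so the formulas may be coarse at moderate $K$. Loads strictly between the two scalings are not covered, nor is the regime of bounded total backlog. The algorithms assume known traffic and channel statistics.

## VII. SUMMARY

At bounded load, the many-user delay-optimal OFDMA problem reduces to one universal single-queue function and one scalar budget. This determines the optimal delay for heterogeneous users, uniformly down to the stability limit. The decomposition sought in [1] therefore exists, but it applies to the users' rates, and the subcarrier allocation must depend on the queues.

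## APPENDIX A: PROOF OF LEMMA 1

Every allocation satisfies $\mathbf w\cdot(\text{rates})-\text{power}\le\Phi(\mathbf w)$, with equality for water-filling. Ties between positive bids have probability zero. So $\Phi$ is $C^1$, and $\nabla\Phi$ is the water-filling rate vector. Since $H_k$ is unbounded, $\partial_k\Phi=0$ exactly when $w_k=0$.

Now restrict to the users with positive levels. Let $G_k$ be the distribution function of $X_k$, and $f_k$ its density on $(0,\infty)$. When the bid equals $b>0$, let $\eta_k,p_k,\nu_k$ denote the value of $H_k$, the power and the rate. Implicit differentiation gives
$$\partial_b\eta_k=\frac{\eta_k}{p_k},\quad\partial_{w_k}\eta_k=-\frac{\nu_k\eta_k}{p_k},\quad f_k=\ell'(\eta_k)e^{-\ell(\eta_k)}\frac{\eta_k}{p_k},\quad\partial_{w_k}G_k=-\nu_kf_k.\tag{8}$$
As $b\to0$, we have $\nu_k=O(b^{1/2})$ and $f_k=O(b^{-1/2})$. We may therefore differentiate $\partial_k\Phi=\mathbb E[\log^+(w_kg_kH_k)\prod_{j\ne k}G_j(X_k)]$ under the expectation.

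Put $d_k=\Pr[k\text{ wins with a positive bid}]/w_k$ and $G_{-jk}=\prod_{i\ne j,k}G_i$. For $j\neq k$,
$$\partial_j\partial_k\Phi=-\int\nu_j\nu_kf_jf_kG_{-jk}\,db,\qquad\partial_k^2\Phi=d_k+\sum_{j\ne k}\int\nu_k^2f_jf_kG_{-jk}\,db.\tag{9}$$
The associated quadratic form is $\sum_kd_kv_k^2+\sum_{j<k}\int(\nu_jv_j-\nu_kv_k)^2f_jf_kG_{-jk}\,db$. Hence
$$\nabla^2\Phi\succeq\operatorname{diag}(d_k).\tag{10}$$

Thus $\Phi$ is strictly convex. It is also superlinear, so the maximizer in (2) is unique and continuous, and its first-order conditions give $\nabla\Phi=\mathbf r$.

For the bound in (2), serve user $k$ with probability $r_k/|\mathbf r|$ at constant power $g_k^{-1}\exp(|\mathbf r|-\mathbb E\log H_k)$.

## APPENDIX B: PROOF OF LEMMA 2 AND PROPERTIES OF $\mathcal D$

*Part (a).* Markov's inequality gives $\max_q\pi(q)\ge1/(4x+2)$. Therefore
$$\mathbb E|m_\pi-1|=\sum_q|\pi(q)-\pi(q-1)|\ge\frac1{2x+1},$$
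and Pinsker's inequality gives one lower bound on $S$. For the other, $m_\pi$ has mean one and vanishes at zero, so Jensen's inequality gives $I\ge-\log\Pr[Q>0]\ge-\log x$. The geometric law gives the upper bound.

For the limit, take laws of mean at most $x\to\infty$ with $x^2I$ bounded. Let $v_x$ be piecewise linear, with $v_x(0)=0$ and $v_x((q+1)/x)=\sqrt{x\pi(q)}$. Then
$$\int(v_x')^2=x^2\,\mathbb E(\sqrt{m_\pi}-1)^2\le x^2I.$$
A subsequence converges weakly in $H^1$, and locally uniformly, to some $v$ with $v(0)=0$, $\int v^2=1$ and $\int zv^2\,dz\le1$. On compact subsets of $\{v>0\}$ we have $m_\pi\to1$, and so $\psi(m_\pi)\sim2(\sqrt{m_\pi}-1)^2$. Hence $\liminf x^2I\ge2\int(v')^2$.

The classical Dirichlet ground-state energy of $-d^2/dz^2+\theta z$ on the half-line is $a\theta^{2/3}$. Taking $\theta=(2a/3)^3$ gives $2\int(v')^2\ge8a^3/27$. Equality holds for $v(z)\propto\mathrm{Ai}(2az/3-a)$, which has $\int zv^2\,dz=1$. The laws $\pi(q)\propto v((q+1)/x)^2$ attain this value in the limit, by dominated convergence using $\psi(m)\le(m-1)^2$.

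*Parts (b) and (c).* Let $U,U'$ be independent of each other and of $Q$, each with law $(1-\delta)\delta^j$, $j\geq0$. Adding an independent integer variable to $Q$ replaces $m_\pi$ by its conditional expectation given the sum. Apply this to each summand in turn. It shows that the law of $Q+U$ satisfies (b).

The law of $Q+U-U'$ on $\mathbb Z$ has ratios in $[\delta,1/\delta]$, with ratio $\delta$ at zero. Its entropy cost is at most $I(\pi)$, and it puts mass at most $\delta$ on the negative integers. Conditioning on nonnegativity changes only the ratio at zero, from $\delta$ to $0$. This proves (c).

*Properties of $\mathcal D$.* Let $\tau$ attain (3), and put
$$\bar\nu_k=\rho_k/\tau_k,\qquad\bar w_k=e^{\bar\nu_k}/g_k,\qquad\bar p_k=\bar w_k-1/g_k.$$
Optimality says that $\bar b=\bar w_k\bar\nu_k-\bar p_k$ does not depend on $k$. Since $\min_k\bar\nu_k\le R\le\max_k\bar\nu_k$, all barred quantities and $A$ are $\asymp1$, and $\tau_k\asymp\omega_k\asymp1/K$. Also
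$$A=\bar{\mathbf w}\cdot\boldsymbol\rho-\bar b,\qquad A\omega_k=\rho_k\bar p_k/\bar\nu_k.\tag{11}$$

Part (a) gives $S(x)\ge(8a^3/27-\epsilon)/(x+C_\epsilon)^2$ and $\log(1/x)\le S(x)\le\log(1/x)+x$. Hölder's inequality and the weighted AM-GM inequality now give the lower bounds in (6). They are attained by $x_k\propto(\omega_k/h_k)^{1/3}$ and by $x_k\propto\omega_k/h_k$, respectively.

The same estimates give $\mathcal D(s)\le CK/\sqrt s$ for all $s$, and $\mathcal D(s)\asymp Ke^{-s}$ for $s\ge1$. For bounded $s$ they give $\mathcal D(s)\asymp K/\sqrt s$. Convexity on $[s/2,s]$ then yields, for bounded $s$ and $\epsilon\le1/2$,
$$\mathcal D(s)\ge cK,\qquad\mathcal D((1-\epsilon)s)\le(1+C\epsilon)\mathcal D(s).\tag{12}$$

## APPENDIX C: EXTREME VALUE ESTIMATES

Let $n\to\infty$ and $L=\ell^{-1}(\log n)\sim\log n$. The parameter $n$ will be the order of the number of nonempty queues. Write levels and bids as
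$$w_k=\frac{\bar w_k}L+\frac{\bar p_kt_k}{\bar\nu_kL^2},\qquad b=\frac{\bar b}L+\frac\xi{L^2}.\tag{13}$$
For $\mathbf u\in[0,1]^K$, define $G^{\mathbf u}=\prod_kG_k^{u_k}$ and $\Phi^{\mathbf u}=\int_0^\infty(1-G^{\mathbf u})\,db$. If $\mathbf u$ is the indicator of a set $\mathcal A$, then $\Phi^{\mathbf u}$ is $\Phi$ with the levels outside $\mathcal A$ set to zero. Put
$$\Lambda(\xi)=\frac1n\sum_ku_ke^{t_k-\xi/\bar p_k},\qquad F=e^{-\Lambda},\qquad J_k=\int e^{-\xi/\bar p_k}\,dF(\xi).$$

*Lemma 3:* Fix $M$ and $T$. Uniformly over $1/M\le\sum_ku_k/n\le M$ and $|t_k|\le T$,
$$\Phi^{\mathbf u}=\frac{\bar b}L+\frac{\int\xi\,dF+o(1)}{L^2},\qquad\int G^{\mathbf u}(-\log G_k)\,db\sim\frac{\bar p_ke^{t_k}J_k}{nL^2}.\tag{14}$$
If $\mathbf u=\mathbf 1_{\mathcal A}$, then for distinct $j,k\in\mathcal A$,
$$\partial_k\Phi^{\mathbf u}\sim\frac{\bar\nu_ke^{t_k}J_k}n,\quad\partial_k^2\Phi^{\mathbf u}\sim\frac{L^2\bar\nu_k}{\bar p_k}\partial_k\Phi^{\mathbf u},\quad|\partial_j\partial_k\Phi^{\mathbf u}|\le\frac{CL^2}{n^2},\quad d_k\asymp\frac Ln.\tag{15}$$

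*Proof:* We have $\eta_k(w/L,b/L)=L\eta_k(w,b)$ and $\eta_k(\bar w_k,\bar b)=1$. For bounded $\xi$, (8) therefore gives $\eta_k=L-t_k+\xi/\bar p_k+o(1)$. It follows that
$$n(1-G_k)\sim e^{t_k-\xi/\bar p_k},\qquad\frac{nf_k}{L^2}\sim\frac{e^{t_k-\xi/\bar p_k}}{\bar p_k},\qquad G^{\mathbf u}=F+o(1),$$
and that
$$L(\nu_k-\bar\nu_k)=\frac{\bar p_kt_k}{\bar\nu_k\bar w_k}-t_k+\frac\xi{\bar p_k}+o(1).\tag{16}$$
Substitute these into the defining integrals and into (9). Since $\int Fe^{-\xi/\bar p_k}d\xi=\bar p_kJ_k\asymp1$, this gives (14) and (15), provided the integrands are dominated.

For every $b>0$ we have $\eta_k\ge1/(w_kg_k)\ge cL$. So $\ell'(\eta_k)\in[1/2,2]$ and $G_k\to1$ uniformly, and omitting one or two factors from $G^{\mathbf u}$ is harmless. For $\xi\ge-L\bar b/2$ we have $Lp_k\asymp1$, and hence $d\eta_k/d\xi\asymp\eta_k/L$. There are three ranges.

- For $\xi\ge0$, we have $\eta_k-L\ge c\xi-C$ and $L|\nu_k-\bar\nu_k|\le C(1+|\eta_k-L|)$. Thus $n(1-G_k)$ and $nf_k/L^2$ are at most $Ce^{-c\xi}$, even after multiplication by $(1+L|\nu_k-\bar\nu_k|)^2$.
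- For $-L\bar b/2\le\xi\le0$, the same quantities are at most $Ce^{C|\xi|}$, while $G^{\mathbf u}\le\exp(-ce^{c|\xi|})$.
- For $0<b<\bar b/(2L)$, we have $G^{\mathbf u}\le\exp(-ce^{cL})$, $\nu_k\le C\sqrt{Lb}$ and $f_k\le CL^2/\sqrt{Lb}$. This range contributes less than any inverse power of $n$. ∎

*Lemma 4:* For each $M$ there is $T$ such that the following holds for large $n$. Suppose that $nr_k\in[1/M,M]$ on the support $\mathcal A$ of $\mathbf r$, and that $|\sum_kr_k/\bar\nu_k-1|\le M/L$. Then $\mathbf w(\mathbf r)$ has $|t_k|\le T$ on $\mathcal A$.

*Proof:* The hypotheses give $|\mathcal A|\asymp n$. First suppose that $|t_k|\le T'$ for some fixed $T'$. We derive a bound that, for large $n$, does not depend on $T'$.

Choose $\alpha$ with $\Lambda(\alpha)=1$, and put $z_k=t_k-\alpha/\bar p_k$. Then $\Lambda(\alpha+\xi)$ is a convex combination of the functions $e^{-\xi/\bar p_k}$. Hence $e^{\alpha/\bar p_k}J_k\asymp1$ and $\int|\xi-\alpha|\,dF\le C$, with constants independent of $T'$. The first formula in (15) now bounds $|z_k|$ in terms of $M$.

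Next, the winning probabilities sum to $1-G^{\mathbf u}(0)$, so
$$L\Big(\sum_k\frac{r_k}{\bar\nu_k}-1\Big)=\sum_{k\in\mathcal A}\int\frac{L(\nu_k-\bar\nu_k)}{\bar\nu_k}f_k\frac{G^{\mathbf u}}{G_k}\,db+o(1).$$
By (16), $L(\nu_k-\bar\nu_k)=\alpha/(\bar\nu_k\bar w_k)+O(|z_k|+|\xi-\alpha|)+o(1)$. By the domination above, the right side is $\alpha$ times a number $\asymp1$, plus a term bounded in terms of $M$. So $|\alpha|$, and with it $\max_k|t_k|$, is at most some $T(M)$.

To remove the initial supposition, let $\mathbf r^0$ be the rate vector produced by $t_k=0$ on $\mathcal A$. The same two formulas show that $\mathbf r^0$ satisfies the hypotheses with some $M'\ge M$ depending only on $M$. So does every point of the segment from $\mathbf r^0$ to $\mathbf r$. Along this segment, $\max_k|t_k|$ is continuous, starts at zero, and avoids $(T(M'),T(M')+1]$. It therefore never exceeds $T(M')$. ∎

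## APPENDIX D: PROOF OF THEOREM 1

It suffices to consider sequences of systems with $P_{\min}<P\to0$, along which $s$ is either bounded or tends to infinity. Since $\log(1+y)\le\sqrt y$, we have $R^2\le BP\,\mathbb E\max_kH_k$. Hence $K\to\infty$.

Apply Lemma 4 with $n=K$ to $\mathbf r=\boldsymbol\rho$, and mark the resulting objects with a circle. The $t_k^\circ$ are bounded. By (11) and (14), with $L_K=\ell^{-1}(\log K)$,
$$P_{\min}=\frac A{L_K}+\frac{\Gamma+o(1)}{L_K^2},\qquad\Gamma=A\sum_k\omega_kt_k^\circ-\int\xi\,dF^\circ=O(1).\tag{17}$$

### Case 1: $s$ is bounded

Take $n=K$ and $L=L_K$. By (4) and the mean value theorem,
$$P-P_{\min}\sim As/L^2.\tag{18}$$
The error here is relative, however small $s$ is.

*Lower bound.* Let $G^\circ$ be the distribution function of the highest bid at $\mathbf w^\circ$, and define
$$\Phi_k(w_k)=\int G^\circ(b)\,\big(-\log G_k(b;w_k)\big)\,db.$$
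Concavity of $y\mapsto1-e^{-y}$ gives the separable bound
$$\Phi(\mathbf w)\le\Phi(\mathbf w^\circ)+\sum_k[\Phi_k(w_k)-\Phi_k(w_k^\circ)].\tag{19}$$

By (8), $\Phi_k'=\mathbb E[\log^+(w_kg_kH_k)\,G^\circ(X_k)/(1-e^{-\ell(H_k)})]$. Thus $\Phi_k'(w_k^\circ)=\rho_k$. Differentiating again and using the estimates in the proof of Lemma 3, we get
$$\Phi_k''=\frac1{w_k}\int\frac{f_k}{G_k}G^\circ\,db+\int_{(0,\infty)}\nu_k^2\frac{f_k}{G_k}\,dG^\circ\sim\frac{L^2\bar\nu_k}{\bar p_k}\rho_ke^{z_k}$$
for bounded $z_k=t_k-t_k^\circ$.

Fix a small $\delta$. Integrate this twice and insert (19) into (2). For large $K$ and every $\mathbf r\geq0$,
$$\mathcal P(\mathbf r)\ge P_{\min}+\mathbf w^\circ\cdot(\mathbf r-\boldsymbol\rho)+\frac A{L^2}\sum_k\omega_k\psi_\delta(r_k/\rho_k),\tag{20}$$
where
$$\psi_\delta(m)=\max_{|z|\le\log(1+1/\delta)}\{z(m-1)-(1+\delta)(e^z-1-z)\}.$$

The function $\psi_\delta$ is convex. On $[0,1/\delta]$ it has $\psi_\delta''=1/(m+\delta)$ and $\psi_\delta(1)=\psi_\delta'(1)=0$. Compare second derivatives for $m\ge\sqrt\delta$, and use monotonicity for smaller $m$. This gives $\psi_\delta\ge\theta_\delta\psi$ on $[0,1/\delta]$, where $\theta_\delta=\psi(\sqrt\delta)/(1+\sqrt\delta)\to1$ as $\delta\to0$.

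Now take any feasible policy, and let $\pi_k$ be the law of $Q_k$. By (1), $\mathbb E[m_k\mid Q_k]=m_{\pi_k}(Q_k)$. Jensen's inequality and Lemma 2(b) give
$$\mathbb E\psi_\delta(m_k)\ge\theta_\delta S(\mathbb EQ_k+2\delta).$$
The linear term in (20) has mean zero. By (18),
$$\sum_kh_k(\mathbb EQ_k+2\delta)\ge\mathcal D\big((1+o(1))s/\theta_\delta\big).$$
By (12), letting $K\to\infty$ and then $\delta\to0$ proves the lower bound.

*Upper bound.* Fix $\epsilon$. By Lemma 2(c) and (12), there are a fixed $\delta$ and laws $\pi_k$ with $m_{\pi_k}\in\{0\}\cup[\delta,1/\delta]$ such that
$$\sum_k\omega_kI(\pi_k)\le(1-\epsilon)s,\qquad\sum_kh_k\mathbb E_{\pi_k}Q\le(1+C\epsilon)\mathcal D(s).$$
Under Algorithm 1, the $m_k$ are independent with mean one. By (18), it remains to prove
$$\mathbb E\mathcal P(\mathbf r)-P_{\min}\le(1+o(1))\frac A{L^2}\sum_k\omega_k\mathbb E\psi(m_k).\tag{21}$$

We replace the coordinates one at a time, as in Lindeberg's method. Put
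$$\chi_k(y)=\mathcal P(\rho_1m_1,\dots,\rho_{k-1}m_{k-1},\rho_ky,\rho_{k+1},\dots,\rho_K),$$
$$\Delta_k(y)=\chi_k(y)-\chi_k(1)-\chi_k'(1)(y-1).$$
The left side of (21) equals $\sum_k\mathbb E\Delta_k(m_k)$.

Let $\mathcal G_k$ be the event $|\sum_{j<k}\tau_j(m_j-1)|\le1/L$. It is independent of $m_k$. By Hoeffding's inequality, it fails with probability at most $2e^{-cK/L^2}$.

Fix $\zeta\in(0,\delta)$. On $\mathcal G_k$, Lemma 4 applies for all $y\in[\zeta,1/\delta]$. Legendre duality on the support gives $\chi_k''=\rho_k^2[(\nabla^2\Phi)^{-1}]_{kk}$. By the Schur complement formula, (10) and (15),
$$0\le\partial_k^2\Phi-\frac1{[(\nabla^2\Phi)^{-1}]_{kk}}\le\sum_{j\ne k}\frac{(\partial_j\partial_k\Phi)^2}{d_j}\le\frac{CL^3}{K^2}=o(\partial_k^2\Phi).$$
Thus $\chi_k''(y)\sim A\omega_k/(L^2y)$. Integrating twice gives, on $[\zeta,1/\delta]$,
$$\Delta_k(y)\le(1+o(1))A\omega_k\psi(y)/L^2.\tag{22}$$

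At $y=0$, Lemma 4 bounds the $t_j$ of the other nonempty users independently of $\zeta$. Add to their levels a level $w_k$ with $t_k=\log\zeta$, and use this vector in (2). Since $1-G_k\le-\log G_k$, (14) gives
$$\chi_k(\zeta)\ge\chi_k(0)+\zeta\rho_kw_k-C\zeta/(KL^2).$$
Lemma 4 at $y=1$ gives $\chi_k'(1)\le\rho_kw_k+C\log(1/\zeta)/(KL^2)$. Hence
$$\Delta_k(0)\le\Delta_k(\zeta)+C\zeta\log(1/\zeta)/(KL^2),$$
with $C$ independent of $\zeta$. As $\zeta$ is arbitrary, (22) holds at $y=0$ too.

Off $\mathcal G_k$, a crude bound suffices. The total rate is bounded, so $w_k\le\mathcal P(\mathbf r+\mathbf e_k)\le C$. The Cauchy-Schwarz inequality gives $r_k^2\le C\Pr[k\text{ wins}]$. By (10), $\chi_k''\le\rho_k^2/d_k\le C$ on $[\delta,1/\delta]$. Also $\Delta_k(0)\le\chi_k'(1)\le C$. So $\Delta_k(m_k)\le C\psi(m_k)$, and this event contributes at most $Ce^{-cK/L^2}\mathbb E\psi(m_k)$. Together with (22), this proves (21).

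### Case 2: $s\to\infty$

Take $n=Ke^{-s}$. By (4) and (17), $\ell(A/P)=\log n-\Gamma/A+o(1)$. Hence $n\to\infty$, and with $L=\ell^{-1}(\log n)$,
$$P=A/L+(\Gamma+o(1))/L^2.$$

Let $D_0=e^{-s}\prod_k(h_k/\omega_k)^{\omega_k}\sim\mathcal D(s)$, and let $x_k=D_0\omega_k/h_k\asymp e^{-s}$. Define $\hat{\mathbf w}$ by (13) with $\hat t_k=t_k^\circ-\log(e^sx_k)$. The $\hat t_k$ are bounded, and $\sum_k\omega_k\hat t_k=\sum_k\omega_kt_k^\circ$.

With $\mathbf u=\mathbf x$ we have $\Lambda=\Lambda^\circ$ exactly. By (14), and by (15) applied at $\mathbf w^\circ$,
$$\hat{\mathbf w}\cdot\boldsymbol\rho-\Phi^{\mathbf x}(\hat{\mathbf w})=P+o(L^{-2}),\qquad e^{\hat t_k}J_k^\circ/n\sim\tau_k/x_k.\tag{23}$$

*Lower bound.* Take any feasible policy, and put $u_k=\mathbf 1\{Q_k>0\}$. By (2),
$$\mathcal P(\mathbf r(\mathbf Q))\ge\hat{\mathbf w}\cdot\mathbf r(\mathbf Q)-\Phi^{\mathbf u}(\hat{\mathbf w}).$$
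The function $\Phi^{\mathbf u}$ is concave in $\mathbf u$. By (14) and (23), its $k$-th partial derivative at $\mathbf x$ is $(1+o(1))Ah_k/(D_0L^2)$. Bound it by its tangent at $\mathbf x$ and take expectations:
$$P\ge P-o(L^{-2})-\frac A{D_0L^2}\sum_k(1+o(1))h_k\big(\Pr[Q_k>0]-x_k\big).$$
Since $\sum_kh_kx_k=D_0$, we obtain $\sum_kh_k\mathbb EQ_k\ge(1-o(1))D_0$.

*Upper bound.* Let each nonempty queue request $r_k=\rho_k/x_k$. The queues are then independent and geometric, with delay $\sum_kh_kx_k/(1-x_k)\sim D_0$. Each user belongs to the nonempty set $\mathcal A$ independently, with probability $x_k$.

Let $\Lambda$ be formed from $\hat{\mathbf t}$ and $\mathbf u=\mathbf 1_{\mathcal A}$. Each of
$$\Big(\sum_k\frac{r_k}{\bar\nu_k}-1\Big)^2,\qquad\big(\hat{\mathbf w}\cdot(\mathbf r-\boldsymbol\rho)\big)^2,\qquad\int(\Lambda-\Lambda^\circ)^2e^{-\xi^2}d\xi$$
has mean $O(1/n)$. So with probability $1-O(n^{-1/2})$, all three are at most $n^{-1/2}$.

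On that event $|\mathcal A|\asymp n$, and by equicontinuity $\Lambda-\Lambda^\circ\to0$ locally uniformly. Lemma 3 and (23) give
$$\Phi^{\mathbf u}(\hat{\mathbf w})=\Phi^{\mathbf x}(\hat{\mathbf w})+o(L^{-2}),\qquad\partial_k\Phi^{\mathbf u}(\hat{\mathbf w})=r_k+o(1/n)\quad(k\in\mathcal A).$$
Lemma 4 gives $w_k(\mathbf r)-\hat w_k=O(L^{-2})$ on $\mathcal A$. By concavity of the objective in (2),
$$\mathcal P(\mathbf r)\le\hat{\mathbf w}\cdot\mathbf r-\Phi^{\mathbf u}(\hat{\mathbf w})+\sum_{k\in\mathcal A}\big(r_k-\partial_k\Phi^{\mathbf u}(\hat{\mathbf w})\big)\big(w_k(\mathbf r)-\hat w_k\big)=P+o(L^{-2}).$$

Independence gives $\mathbb Ee^{2|\mathbf r|}\le C$. By (2) and the Cauchy-Schwarz inequality, the complementary event contributes $O(n^{-1/4})$ to the power. So the total power is at most $P+o(L^{-2})$.

Finally, run this construction with budget $s-\epsilon$. The power bound falls by $(1+o(1))A\epsilon/L^2$, which makes the policy feasible. The delay grows by a factor $e^\epsilon+o(1)$. ∎

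## APPENDIX E: PROOF OF THEOREM 2

Under a CSI-only policy, user $k$ owns a uniformly chosen subcarrier on an event $E_k$ that is independent of $\mathbf Q$. Put $\alpha_k=\Pr[E_k]$. Let $\mathcal P_k(r)$ be the least power that gives user $k$ rate $r$ on $E_k$.

The water level $w=\mathcal P_k'(r)$ solves $r=\mathbb E[\log^+(wg_kH_k);E_k]$. Hence $\mathcal P_k''\ge w/\alpha_k$. For $r\ge\rho_k/2$, the exponential tail of $H_k$ forces $w\ge c/\log K$.

At least $K/2$ users have $\alpha_k\le2/K$. For them, and for all $m\geq0$,
$$\mathcal P_k(\rho_km)-\mathcal P_k(\rho_k)-\mathcal P_k'(\rho_k)\rho_k(m-1)\ge\frac{c(m-1)^2}{K\log K}.$$
For the other users the left side is nonnegative. Also $\sum_k\mathcal P_k(\rho_k)\ge P_{\min}$.

Put $\Delta=(P-P_{\min})\log K$. Taking expectations shows that at least $K/4$ users have $\mathbb E(m_k-1)^2\le C\Delta$. Combine Lemma 2(a) with $\mathbb EQ_k\ge\Pr[Q_k>0]\ge1/\mathbb Em_k^2$. This gives
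$$D_{\rm CSI}(P)\ge cK\min\{\Delta^{-1/2},\Delta^{-1}\}.$$

On the other hand, (4) and (17) give $s\ge c\min\{\Delta,1\}\log K$. If $\Delta\le1$, Theorem 1 gives $D^*\le CK/\sqrt{\Delta\log K}$. If $\Delta>1$, it gives $D^*\le CK^{1-c}$, while $\Delta\le\log K$ for $P_0\le1$. In both cases the ratio is at least $c\sqrt{\log K}$.

For $P=\kappa P_{\min}$, we have $\Delta\asymp1$ and $\ell(A/P)\sim\kappa^{-1}\log K$. This gives the second statement. ∎

*Proof of Remark 3.* The policy $r_k=2RQ_k/\sum_jQ_j$ has bounded power by (2). It is reversible. With the empty state given weight 1, the states holding $z$ packets have total weight at most $2^{-z}$. So its mean backlog is at most 2.

Now take a CSI-only policy of cost at most $K$. At least half the users have $\alpha_k\le4/K$ and mean power at most $C$. Take such a user, and let $u=\Pr[Q_k>0]$. It transmits with probability at most $4u/K$, and it carries load at least $\rho_k(1-u)$. Apply Jensen's inequality to $\log(1+pg_kH_k)\le\log(1+p)+\log(1+g_kH_k)$. This gives
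$$\rho_k(1-u)\le(8u/K)\log(1+CK/u),$$
so $u\ge c/\log K$. ∎

## APPENDIX F: PROOF OF COROLLARY 1

Here $\bar p_k=A$ and $\tau_k=\omega_k$. With $\Theta=K^{-1}\sum_ke^{t_k^\circ}$, we have $F^\circ(\xi)=\exp(-\Theta e^{-\xi/A})$. Thus $J_k^\circ=1/\Theta$ and $\int\xi\,dF^\circ=A(\log\Theta+\gamma_E)$.

By (15), $t_k^\circ=\log(K\omega_k\Theta)+o(1)$. Substituting into (17) gives (7). The last formula of the corollary then follows from (6) and Theorem 1.

In Algorithm 2, the variables $-\log(1-e^{-H_k})$ are independent unit exponentials. So user $k$ wins with probability $\sigma_k=r_k/|\mathbf r|$, and receives exactly the rate $r_k$. Given that it wins, $H_k=-\log(1-e^{-\sigma_kU})$ with $U$ unit exponential. Therefore
$$\mathbb E[1/H_k\mid k\text{ wins}]=\frac1{\log(1/\sigma_k)+\gamma_E+o(1)}\qquad(\sigma_k\to0).$$
This expectation is bounded when $\sigma_k\le1-c$, which holds whenever two queues are nonempty. So the power given $\mathbf Q$ is always at most $Ce^{|\mathbf r|}$.

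Take $n$ as in Appendix D. Outside an event of probability $O(n^{-1/2})$, we have $|\mathbf r|=R+O(n^{-1/4})$, and $n\sigma_k\asymp1$ for all nonempty users. Expand about $\log n$, and use $\mathbb Em_k=1$ and $\mathbb E[m_k\log m_k]=I(\pi_k)$. The average power is
$$\frac A{\sum_k\omega_k\log(1/\omega_k)+\gamma_E-\sum_k\omega_kI(\pi_k)+o(1)}.$$
When $s$ is bounded away from zero, the tables leave a fixed positive part of the budget unused. By (7), the power is then eventually at most $P$. The delay is the same as under Algorithm 1. ∎

## APPENDIX G: PROOF OF THEOREM 3

*The power function.* Let $H^*=\max_kH_k$ and $\Upsilon_i=\exp\mathbb E\log\max_{k\le i}H_k$. Assumption 1 gives $\Upsilon_i\sim\log i$, $\mathbb E|\log(H^*/\Upsilon_K)|\to0$ and $\mathbb E[1/H^*]\to0$.

For an allocation with power $p$, we have $|\mathbf r|\le\log\Upsilon_K+\mathbb E\log(p+1/H^*)$. By Jensen's inequality, for large $K$,
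$$\mathcal P(\mathbf r)\ge e^{|\mathbf r|}/\Upsilon_K-1.\tag{24}$$

Conversely, serving the best of $i$ users at constant power $e^{|\mathbf r|}/\Upsilon_i$ gives each of them rate at least $|\mathbf r|/i$. The vector $\boldsymbol\sigma=\mathbf r/|\mathbf r|$ is a mixture of uniform laws on its level sets. The sets of size at most $K^{1-\zeta}$ have total weight at most $K^{1-\zeta}\max_k\sigma_k$. By convexity, for each fixed $\zeta\in(0,1)$,
$$\mathcal P(\mathbf r)\le e^{|\mathbf r|}\Big(\frac{1+o(1)}{(1-\zeta)\log K}+CK^{1-\zeta}\max_k\sigma_k\Big).\tag{25}$$
In particular, $P_{\min}\sim e^R/\log K$.

*Lower bound.* A geometric law gives $Y(\kappa)\le R/\log\kappa$. Any feasible law has $R\,\mathbb E|m_\pi-1|\le2\kappa$, so $Y(\kappa)\ge cR$ by Lemma 2(a). Since $Y$ is convex, $Y/R$ is locally Lipschitz on $(1,\infty)$, uniformly in $K$.

Because the mean packet sizes are equal, the total backlog satisfies (1) with $|\mathbf r|/R$ in place of $m_k$. By (24) and Jensen's inequality, its law is feasible for $Y(\kappa+o(1))$. Hence $D^*\ge(1-o(1))h_{\min}Y(\kappa)$.

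*Upper bound.* Take a nearly optimal law for $Y(\kappa-\epsilon)$, shifted to start at zero. By Lemma 2(b), we may assume that its ratio satisfies $m\le1+\epsilon$, at an extra mean of $1/\epsilon$.

Put $\lceil K/(2B)\rceil$ users of weight $h_{\min}$ in group 2, and the rest in group 1. Group 2 carries a fraction $\theta\ge c$ of the load. Keep a reserve of $z_0=\lceil K/\log K\rceil$ packets in each group. Let $Z_i$ be the excess over the reserve in group $i$, and let $Z=Z_1+Z_2$. Serve group 1 if $Z_1>0$, and group 2 otherwise. Use total rate $Rm(Z)$, divided within the group in proportion to $Q_k$.

Then $Z$ is a birth-death chain with the chosen law. Within a group, arrivals have i.i.d. user labels and each departure removes a uniformly random packet. So given $(Z_1,Z_2)$, the queues of each group are multinomial with at least $z_0$ trials. Chernoff's bound gives
$$\mathbb E[\max_k\sigma_k\mid Z_1,Z_2]\le C(\log K)^2/K.$$
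By (25) with $\zeta$ small, the policy is feasible for large $K$.

Flow balance gives $\mathbb E[mZ]=\mathbb EZ+1$ and $\mathbb E[mZ_1]=(1-\theta)(\mathbb EZ_1+1)$. Subtracting,
$$\theta(\mathbb EZ_1+1)=\mathbb E[(m-1)Z_2]\le\epsilon\,\mathbb EZ.$$
The delay is therefore at most $(h_{\min}+C\epsilon)\mathbb EZ+2Bz_0$. Letting $K\to\infty$ and then $\epsilon\to0$ matches the lower bound.

*CSI-only policies.* Let $\nu$ be the rate on a uniformly chosen subcarrier. Then $\mathbb E\nu=R$ and $\mathbb E[e^\nu/H^*]\le P+1$. So $V=\nu-R-\log(H^*/\Upsilon_K)$ has $\mathbb EV=0$ and $\mathbb Ee^V\le C$. It follows that $\mathbb E|\nu-R|\le C$.

With $E_k$ and $\alpha_k$ as in Appendix E, we have $r_k=\mathbb E[\nu\mathbf 1_{E_k}\mid\mathbf Q]$. Thus $\sum_k\mathbb E|r_k-R\alpha_k|\le C$, and so $\sum_k\rho_k\mathbb E|m_k-1|\le2C$. At least half the users therefore have $\mathbb E|m_k-1|\le C/K$. By Lemma 2(a), each of them has $\mathbb EQ_k\ge cK$. ∎
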